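# How Coarse Can the Placebos Be? Sharp Thresholds and Minimax Rates for Placebo Discontinuity Designs with Finitely Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The placebo discontinuity design corrects for sorting at a cutoff by means of a placebo treatment and a placebo outcome. With $k$ unobserved types, its identifying conditions ordinarily require $k$ levels of each placebo. We determine how far this requirement can be lowered in sharp designs. The placebo treatment has $j\le k$ levels and the placebo outcome has $\ell\le k$ levels. We assume that $k$ is known, that both placebos have full rank, and that the joint law of each potential outcome and the placebo outcome is smooth in the running variable within types. A constant effect is then identified throughout the model if and only if $2j+\ell\ge 2k+1$. Its minimax rate is $n^{-2/(5r)}$, where $r=\lfloor (2j-k)/(2j+\ell-2k)\rfloor$, so the usual rate $n^{-2/5}$ survives exactly when $j+\ell>3k/2$. An effect given by an increasing map common to all types is identified if and only if $j=k$, even with no placebo outcome. For bounded outcomes its minimax rate is $n^{-2/(5(k-\ell+1))}$.

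## 1 Introduction

A regression discontinuity design (RDD) compares units on the two sides of a cutoff (Hahn et al., 2001). The comparison is biased when unobserved types sort across the cutoff, and researchers then often settle for bounds (Gerard et al., 2020). Singh and Stewart (2025) restore point identification with a placebo treatment $Z$ and a placebo outcome $W$. Under partial linearity, their estimator has the usual rate $n^{-2/5}$.

Their argument requires a complete $Z$ and a confounding bridge in $W$. With $k$ types, completeness needs $k$ levels of $Z$, and guaranteeing a bridge needs $k$ levels of $W$. Available placebos are often coarser. In their birth weight example, $Z$ indicates a night birth, so it can be complete for only two types.

This paper finds the exact limits of the design when $Z$ has $j\le k$ levels and $W$ has $\ell\le k$ levels. The answer depends on how much effect heterogeneity is allowed. Under the independence, rank and smoothness conditions of Section 3, it is as follows.

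| Treatment effect | Identified if and only if | Minimax absolute error |
|---|---|---|
| Constant shift | $2j+\ell\ge 2k+1$ | $n^{-2/(5r)}$, with $r=\left\lfloor \frac{2j-k}{2j+\ell-2k}\right\rfloor$ |
| Common increasing map | $j=k$ | $n^{-2/(5(k-\ell+1))}$, for bounded outcomes |
| Unrestricted | $j=\ell=k$ | $n^{-2/5}$ |

The first two rows are our contribution, and the third is a benchmark that is essentially known. For constant effects, both placebos can be incomplete with no loss of rate. Further coarsening replaces the usual rate by its square root, its cube root, and so on, until identification fails. Our lower bounds show that no estimator avoids these losses.

The closest earlier work on negative controls is Miao et al. (2018). They identify effects when both proxies have $k$ levels. For a binary treatment with $\ell=k$ and $2j\ge k+1$, they also give a valid test of the null of no effect. That condition is the edge $\ell=k$ of our first threshold. We show that it identifies the size of a constant effect, and we find the sharp threshold and rate for every $\ell$. Kallus et al. (2021) replace completeness by the existence of two bridge functions, and show by example that a treatment bridge alone is insufficient. In our first row neither bridge need exist.

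Other approaches use different information. Single proxy methods rely on a proxy for the untreated outcome itself (Park et al., 2024), a linear non-Gaussian model (Kivva et al., 2023), or a known error mechanism (Vollmer et al., 2026). Latent class methods recover the types from three conditionally independent measurements (Kruskal, 1977; Allman et al., 2009; Saha et al., 2026). Our threshold resembles Kruskal's inequality, but we allow $Y$ and $W$ to be dependent within types, and we allow different types to have the same outcome law. The types themselves need not be identified, as in Henry et al. (2014).

Several ideas in the proofs have precedents. Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain identification by iterating a monotone map. Nearly coincident components are the source of slow rates in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). Our estimator for constant effects is a minimum distance criterion for a rank restriction, in the spirit of Cragg and Donald (1997).

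Section 2 gives an example. Section 3 treats identification, Section 4 estimation, and Section 5 lower bounds. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Example: Two types and no placebo outcome

Suppose that a school splits its classes once enrollment passes a cutoff. Administrators are of two types, and one type inflates enrollment more often. A binary placebo treatment $Z$ shifts the mix of types on each side. No earlier test scores are available, so $j=k=2$ and $\ell=1$. Small classes add a constant $\tau$ to the score $Y$.

Let $\mu_u$ and $\nu_u$ be the first two moments of the untreated score for type $u$ at the cutoff. The moments of any mixture lie on the line through $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$. Sorting moves a population along this line and leaves its slope unchanged. Treatment raises the slope by $2\tau$. Hence, if $\mu_1\ne\mu_2$,

$$
\tau=\frac{\gamma_+-\gamma_-}{2},\qquad \gamma_\pm=\frac{\operatorname{Cov}_\pm(Y^2,Z)}{\operatorname{Cov}_\pm(Y,Z)},
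$$

where the subscripts denote limits from above and below the cutoff. If $\mu_1=\mu_2$, the ordinary RDD contrast equals $\tau$.

The difficult designs lie between these cases. Heuristically, a gap $\eta=|\mu_1-\mu_2|$ biases the ordinary contrast by order $\eta$ and gives the slope formula an error of order $n^{-2/5}/\eta$. The two balance at $n^{-1/5}$. Theorems 2 and 3 confirm that this is the minimax rate.

## 3 Identification: Counting levels

### 3.1 Notation

We observe $n$ independent copies of $(D,Z,W,Y)$. The running variable $D$ lies in $[-1,1]$, treatment is $A=1\{D\ge0\}$, and $Y=Y(A)$. The unobserved type is $U\in\{1,\dots,k\}$. The placebos are $Z\in\{1,\dots,j\}$ and $W\in\{1,\dots,\ell\}$, with $1\le j,\ell\le k$. The case $\ell=1$ means that there is no placebo outcome. The target is

$$
\tau_0=\lim_{d\downarrow0}\mathbb E[Y(1)-Y(0)\mid D=d].
$$

Define the $j\times k$ matrix $\Pi(d)$ and the $k\times\ell$ matrix $Q$ by

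$$
\Pi(d)_{zu}=\mathbb P(U=u\mid Z=z,D=d),\qquad Q_{uw}=\mathbb P(W=w\mid U=u).
$$

Subscripts $\pm$ denote one-sided limits at $d=0$. Thus $P_\pm$ has entries $\mathbb P_\pm(W=w\mid Z=z)$. The vector $\pi$ has entries $\mathbb P_+(Z=z)$.

Norms are Euclidean or operator norms, $\sigma_i$ is the $i$th largest singular value, and $\dagger$ is the pseudoinverse. A function is *$L$-smooth* if it and its first two derivatives are bounded by $L$ in absolute value. Constants $C$ depend only on $(k,L)$ and may change from line to line. We write $\bar L=\sqrt k\,L$.

### 3.2 Assumptions

**Assumption 1 (Placebo variables).** $Z\perp (Y(0),Y(1),W)\mid U,D$ and $W\perp D\mid U$. Every entry of $\Pi(d)$ is positive.

The independence is joint, as in Appendix B of Singh and Stewart (2025). Dependence between $Y$ and $W$ within a type is unrestricted.

**Assumption 2 (Full rank).** $\sigma_j(\Pi_\pm)\ge 1/L$ and $\sigma_\ell(Q)\ge1/L$.

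No level of either placebo is redundant or weak. Any loss of rate below is therefore due to the number of levels.

**Assumption 3 (Smoothness).**

(a) The joint density of $(D,Z)$ lies in $[1/L,L]$. On each side of zero, $\mathbb P(Z=z\mid D=d)$ and the entries of $\Pi(d)$ are $L$-smooth.

(b) For all $a,u,w$, the map $d\mapsto\mathbb E[g(Y(a))1\{W=w\}\mid U=u,D=d]$ is $L$-smooth on $[-1,1]$. Here $g$ ranges over the powers $y^p$, $0\le p\le 2k$, and the indicators $1\{y\le y'\}$.

Part (a) lets the mix of types jump at the cutoff. Part (b) is stronger than the mean continuity assumed by Singh and Stewart. It asks that, within a type, the joint law of the outcome and the placebo outcome pass smoothly through the cutoff.

**Definition 1 (Effect models).** Let $\mathcal P$ contain all laws satisfying Assumptions 1–3. Define two subclasses by conditions that must hold given $U=u$ and $D=0$, for every $u$.

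- $\mathcal P_{\rm shift}$: for some $\tau\in[-1,1]$, $(Y(1)-\tau,W)$ has the law of $(Y(0),W)$.
- $\mathcal P_{\rm rank}$: for some increasing bijection $T$ of $\mathbb R$, $Y(1)$ has the law of $T(Y(0))$.

Neither $\tau$ nor $T$ depends on $u$. Let $\mathcal P_{\rm rank}^{[0,1]}$ be the part of $\mathcal P_{\rm rank}$ with potential outcomes in $[0,1]$.

In $\mathcal P_{\rm shift}$ we have $\tau_0=\tau$, and $|\tau|\le1$ normalizes a known bound. The shift condition follows from the homogeneity assumption that Singh and Stewart use for fuzzy designs in their Appendix C. The class $\mathcal P_{\rm rank}$ lets the effect vary with the level of the outcome, as in Athey and Imbens (2006).

### 3.3 Main identification result

We begin with two inequalities that yield both identification and rates. Put

$$
s=2j-k,\qquad e=2j+\ell-2k,\qquad r=\lfloor s/e\rfloor\quad\text{when } e\ge1.
$$

If $e\ge1$, then $1\le e\le s\le j$ and $1\le r\le k$. Define three matrices with columns indexed by $(p,w)$, where $0\le p\le r$ and $1\le w\le \ell$:

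$$
\begin{aligned}
(M_-)_{z,(p,w)}&=\mathbb E_-[Y^p1\{W=w\}\mid Z=z],\\
M_+(t)_{z,(p,w)}&=\mathbb E_+[(Y-t)^p1\{W=w\}\mid Z=z],\\
X_{u,(p,w)}&=\mathbb E[Y(0)^p1\{W=w\}\mid U=u,D=0].
\end{aligned}
$$

Let $\varsigma>0$ be the minimum of one and the smallest *nonzero* singular value of $X$. Call $(R,B)$ a *comparison* if both matrices are $s\times j$ and $RR^\top=I_s$.

**Lemma 1 (Shift stability).** Let $e\ge1$ and fix a law in $\mathcal P_{\rm shift}$.

(i) Some comparison with $\|B\|\le\bar L$ satisfies $RM_+(\tau_0)=BM_-$.

(ii) For any comparison and any $t\in[-1,1]$, let $\epsilon=\|RM_+(t)-BM_-\|$. Then

$$
|t-\tau_0|^r\le C(1+\|B\|)^{r-1}\epsilon
\qquad\text{and}\qquad
|t-\tau_0|\le C\varsigma^{1-r}\epsilon .
$$

Part (i) says that $s$ signed combinations of the $Z$ groups above the cutoff have the same type composition as combinations below it. Part (ii) says that, at a wrong value of the effect, no $s$ independent combinations can be matched in their observed moments.

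Next let $G_\pm(y)$ be the vector with entries $\mathbb P_\pm(Y\le y\mid Z=z)$. In $\mathcal P_{\rm rank}$, the vector $H=G_+\circ T$ collects the distribution functions of $Y(0)$ just above the cutoff.

**Lemma 2 (Rank stability).** Let $j=k$ and fix a law in $\mathcal P_{\rm rank}$. For an increasing bijection $T'$ and a $k\times k$ matrix $B$ with $\|B\|\le\bar L$, let

$$
\epsilon=\sup_y\|G_+(T'(y))-BG_-(y)\|+\|P_+-BP_-\|. \tag{1}
$$

Then $\sup_y\|G_+(T'(y))-H(y)\|\le C\epsilon^{1/(k-\ell+1)}$.

We call $\tau_0$ *identified in a class* if any two members with the same law of $(D,Z,W,Y)$ have the same $\tau_0$. Negative statements assume $L\ge L_0(k)$, a constant large enough for the classes to contain our examples.

**Theorem 1 (Identification thresholds).** Let $L\ge L_0(k)$. Then $\tau_0$ is identified

(a) in $\mathcal P_{\rm shift}$ if and only if $2j+\ell\ge2k+1$;

(b) in $\mathcal P_{\rm rank}$, and likewise in $\mathcal P_{\rm rank}^{[0,1]}$, if and only if $j=k$;

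(c) in $\mathcal P$ if and only if $j=\ell=k$.

In part (a), one level of the placebo treatment is worth two levels of the placebo outcome. With $j=k$ the placebo outcome can be dropped. With $\ell=k$ it suffices that $j>k/2$.

## 4 Estimation: Local minimum distance

### 4.1 Algorithm

Set $h=n^{-1/5}$ and $\epsilon_n=n^{-2/5}$. Estimate each observable one-sided limit by local linear regression with a uniform kernel and bandwidth $h$. Use the group $Z=z$ for limits conditional on $Z$, and all groups for $\pi$. Return zero if the regression weights are undefined or their squares sum to more than one.

For constant effects, let $\hat\tau_{\rm shift}$ be the $t$ component of a minimizer of

$$
\|R\hat M_+(t)-B\hat M_-\|+\epsilon_n\|B\| \tag{2}
$$

over $t\in[-1,1]$ and comparisons $(R,B)$. This estimator does not use $L$ or $\varsigma$.

For rank preserving effects, let $(\hat T,\hat B)$ minimize the sample version of (1) subject to $\|B\|\le \bar L$. The minimum is attained because $T'$ matters only through how it interleaves the two finite samples. Set

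$$
\hat\tau_{\rm rank}=\hat\pi^\top\int_0^1\{\hat B\hat G_-(y)-\hat G_+(y)\}\,dy,
$$

truncated to $[-1,1]$.

### 4.2 Risk bounds and inference

**Theorem 2 (Upper bounds).** The following hold for every $n\ge1$.

(a) If $2j+\ell\ge2k+1$, then at every law in $\mathcal P_{\rm shift}$,

$$
\mathbb E|\hat\tau_{\rm shift}-\tau_0|\le C\min\{n^{-2/(5r)},\ \varsigma^{1-r}n^{-2/5}\}.
$$

(b) If $j=k$, then at every law in $\mathcal P^{[0,1]}_{\rm rank}$, $\ \mathbb E|\hat\tau_{\rm rank}-\tau_0|\le Cn^{-2/(5(k-\ell+1))}$.

(c) If $j=\ell=k$, a plug-in estimator has expected absolute error at most $Cn^{-2/5}$ throughout $\mathcal P$.

Since $\varsigma$ is always positive, $\hat\tau_{\rm shift}$ converges at rate $n^{-2/5}$ at every fixed law. The slower uniform rate comes from laws close to a drop in the rank of $X$. Confidence sets can adapt in the same way.

**Corollary 1 (Confidence set).** Let $2j+\ell\ge2k+1$, let $L$ be known, and fix $\alpha\in(0,1)$. There is a set that covers $\tau_0$ with probability at least $1-\alpha$ for every $n$ and every law in $\mathcal P_{\rm shift}$. Its expected diameter satisfies the bound in Theorem 2(a), with a constant that also depends on $\alpha$.

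## 5 Minimax lower bounds

For a class $\mathcal Q$, let $\mathcal R_n(\mathcal Q)=\inf_{\hat\tau}\sup_{\mathcal Q}\mathbb E|\hat\tau-\tau_0|$, where the infimum is over all estimators.

**Theorem 3 (Lower bounds).** Let $L\ge L_0(k)$. There is $c_k>0$ such that, for every $n\ge1$:

(a) if $2j+\ell\ge2k+1$, then $\mathcal R_n(\mathcal P_{\rm shift})\ge c_kn^{-2/(5r)}$;

(b) if $j=k$, then $\mathcal R_n(\mathcal P^{[0,1]}_{\rm rank})\ge c_kn^{-2/(5(k-\ell+1))}$;

(c) if $j=\ell=k$, then $\mathcal R_n(\mathcal P)\ge c_kn^{-2/5}$.

The examples in (a) and (b) have $Y(1)=Y(0)+\tau$ and $Y(1)=T(Y(0))$ almost surely. The bounds therefore also hold under these stronger, unit-level restrictions.

The idea for (a) is as follows. The two sides of the cutoff share $s$ directions in the space of type mixtures. The placebo outcome may split these directions into only $e$ groups, each of size at least $r$. Within each group, a change in sorting imitates a shift of size $\delta$ up to an error of order $\delta^r$. The data cannot reliably detect this error when it is below a small multiple of $n^{-2/5}$.

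The conditions $e\ge1$ and $r=1$ together are equivalent to $2j+2\ell>3k$. Theorems 1–3 therefore give the following.

**Corollary 2 (The usual rate).** For $L\ge L_0(k)$, $\mathcal R_n(\mathcal P_{\rm shift})=O(n^{-2/5})$ if and only if $j+\ell>3k/2$.

**Example 1 (Five types).** The table gives the minimax rate for a constant effect when $k=5$. A dash marks failure of identification. Completeness together with a guaranteed bridge covers only the top right cell.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell=5$ |
|---|---|---|---|---|---|
| $j=5$ | $n^{-2/25}$ | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $j=4$ | – | – | $n^{-2/15}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $j=3$ | – | – | – | – | $n^{-2/5}$ |
| $j\le2$ | – | – | – | – | – |

## 6 Discussion

With unrestricted effects, neither placebo can lose a level. With restricted effects, the outcome distribution supplies part of the missing information, and Theorems 1–3 measure exactly how much.

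The results concern sharp designs with a known finite number of types, and they use smoothness of joint distributions. The thresholds are worst-case statements, so particular laws may identify the effect below them. The constants are conservative, and we have not derived a limit distribution. Fuzzy designs in which take-up depends on the type are not covered.

## A Identification proof

### A.1 Shift stability

**Proof of Lemma 1.** Write $\delta=\tau_0-t$, so that $|\delta|\le2$. Let $X^\delta$ be $X$ with $Y(0)+\delta$ in place of $Y(0)$. Assumptions 1 and 3 give $M_-=\Pi_-X$ and $M_+(t)=\Pi_+X^\delta$.

*Step 1: part (i).* The row spaces of $\Pi_+$ and $\Pi_-$ are $j$-dimensional subspaces of $\mathbb R^k$, so they intersect in dimension at least $s$. Choose $R$ with $s$ orthonormal rows such that the rows of $R\Pi_+$ lie in this intersection. Then $B=R\Pi_+\Pi_-^\dagger$ satisfies $B\Pi_-=R\Pi_+$. Since $\|\Pi_+\|\le\sqrt k$, we have $\|B\|\le\bar L$.

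*Step 2: a recursion.* For part (ii), assume $\delta\neq0$. Put $V=R\Pi_+$ and $N=B\Pi_--V$, and note that $\sigma_s(V)\ge1/L$. Define

$$
\varphi_0=1,\qquad \varphi_i(y)=\frac{y(y-\delta)\cdots(y-(i-1)\delta)}{i!},
$$

so that $\varphi_i(y+\delta)=\varphi_i(y)+\delta\varphi_{i-1}(y)$. Let $X_i$ be the $k\times\ell$ matrix with entries $\mathbb E[\varphi_i(Y(0))1\{W=w\}\mid U=u,D=0]$, and let $X_{-1}=0$. Then $X_0=Q$ and $\|X_i\|\le C$.

Combine the columns of $RM_+(t)-BM_-$ using the coefficients of $\varphi_i$, which are bounded. This gives

$$
\|\delta VX_{i-1}-NX_i\|\le C\epsilon,\qquad 0\le i\le r. \tag{3}
$$

*Step 3: a dimension count.* For $c=(c_0,\dots,c_r)\in\mathbb R^{(r+1)\ell}$, define $x_p=\sum_{i=0}^pX_{p-i}c_i\in\mathbb R^k$. Require that $x_0,\dots,x_{r-1}$ lie in the row space of $V$ and that $x_r=0$. These are $r(k-s)+k$ homogeneous linear equations in $c$, and

$$
(r+1)\ell-r(k-s)-k=(r+1)e-s>0.
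$$

So there is a solution with $\|c\|=1$. We have $Qc_p=x_p-\sum_{i<p}X_{p-i}c_i$ and $\sigma_\ell(Q)\ge1/L$. Induction on $p$ therefore gives

$$
1\le C\max_p\|x_p\|. \tag{4}
$$

*Step 4: backward induction.* Let $\nu$ be the norm of $N$ restricted to the column space of $X$, which contains every $x_p$. By (3), $\|\delta Vx_{p-1}-Nx_p\|\le C\epsilon$ for $1\le p\le r$. Because $x_{p-1}$ lies in the row space of $V$,

$$
|\delta|\,\|x_{p-1}\|\le L\nu\|x_p\|+C\epsilon .
$$

Starting from $x_r=0$, we obtain $\max_p\|x_p\|\le C(\epsilon/|\delta|)(1+\nu/|\delta|)^{r-1}$. With (4), this gives

$$
|\delta|^r\le C\epsilon\,(|\delta|+\nu)^{r-1}. \tag{5}
$$

*Step 5: the two bounds.* The first follows from (5) and $|\delta|+\nu\le C(1+\|B\|)$. The second is immediate if $|\delta|\le\epsilon$. Otherwise use

$$
NX=\{BM_--RM_+(t)\}+V(X^\delta-X)
$$

to get $\|NX\|\le C|\delta|$. Hence $\nu\le C|\delta|/\varsigma$, and (5) gives $|\delta|\le C\varsigma^{1-r}\epsilon$. ∎

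### A.2 Rank stability

We use a discrete inequality of Landau–Kolmogorov type that is uniform over the coefficients of the difference operator. For a summable complex sequence $x=(x_i)_{i\in\mathbb Z}$, let $(\mathsf Sx)_i=x_{i+1}$.

**Lemma A.1 (Interpolation).** For every monic polynomial $\kappa$ of degree $m$ and every integer $q\ge1$,

$$
\|x\|_\infty\le q^m\|\kappa(\mathsf S)x\|_\infty+2^m\|x\|_1/q .
$$

**Proof.** Operator norms here refer to the supremum norm. For a root $\lambda$ of $\kappa$, set $\mathsf V=\lambda\mathsf S^{-1}$ if $|\lambda|\le1$, and $\mathsf V=\mathsf S/\lambda$ otherwise. In both cases $\|\mathsf V\|\le1$, and $I-\mathsf V$ equals $\mathsf S-\lambda$ times an operator of norm at most one.

Let $\mathsf A=q^{-1}\sum_{i=0}^{q-1}\mathsf V^i$. Then $\|\mathsf Ax\|_\infty\le\|x\|_1/q$ and $\|I-\mathsf A\|\le2$. Also

$$
I-\mathsf A=q^{-1}\sum_{i=1}^{q-1}(I+\mathsf V+\dots+\mathsf V^{i-1})(I-\mathsf V),
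$$

which is $\mathsf S-\lambda$ times an operator of norm at most $q$.

Let $\mathsf A_1,\dots,\mathsf A_m$ correspond to the roots, counted with multiplicity. All these operators commute, and

$$
x=\prod_{i=1}^m(I-\mathsf A_i)\,x+\sum_{i=1}^m\prod_{i'<i}(I-\mathsf A_{i'})\,\mathsf A_ix .
$$

The first term has norm at most $q^m\|\kappa(\mathsf S)x\|_\infty$. The sum has norm at most $2^m\|x\|_1/q$. ∎

**Proof of Lemma 2.** Let $m=k-\ell$. The quantity to be bounded is at most $\sqrt k$, so we may assume $\epsilon\le1$.

*Step 1: a matrix that nearly represents the error in $T'$.* With $B_0=\Pi_+\Pi_-^{-1}$, we have $H=B_0G_-$ and $P_+=B_0P_-$. Put

$$
K_0=BB_0^{-1},\qquad K=K_0-(K_0-I)P_+P_+^\dagger .
$$

Since $\|(K_0-I)P_+\|\le\epsilon$ and $\sigma_\ell(P_+)=\sigma_\ell(\Pi_+Q)\ge L^{-2}$, we have $\|K-K_0\|\le C\epsilon$ and $\|K\|\le C$. With $\Theta=T^{-1}\circ T'$, it follows that

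$$
\sup_y\|H(\Theta(y))-KH(y)\|\le C\epsilon. \tag{6}
$$

*Step 2: an annihilating polynomial.* Because $KP_+=P_+$, the range of $K-I$ has dimension at most $m$. This range is invariant under $K$. Take the characteristic polynomial of the restriction of $K$ to it, and add roots at zero to reach degree $m$. By the Cayley–Hamilton theorem, the resulting monic polynomial $\kappa$ satisfies $\kappa(K)(K-I)=0$. Its coefficients are bounded by $C$.

*Step 3: following an orbit.* Fix $y$. For $i\in\mathbb Z$, let $y_i=\Theta^i(y)$ and $v_i=H(y_{i+1})-H(y_i)$. Iterating (6) gives

$$
\|v_{i+p}-K^p(K-I)H(y_i)\|\le C\epsilon,\qquad 0\le p\le m.
$$

Each coordinate sequence $x$ of $(v_i)$ therefore has $\|\kappa(\mathsf S)x\|_\infty\le C\epsilon$.

The orbit $(y_i)$ is monotone because $\Theta$ is increasing. Each coordinate of $H$ is a distribution function, so $\|x\|_1\le1$. Apply Lemma A.1 with $q=\lceil\epsilon^{-1/(m+1)}\rceil$, or let $q\to\infty$ if $\epsilon=0$. This gives $\|v_0\|\le C\epsilon^{1/(m+1)}$, and $v_0=G_+(T'(y))-H(y)$. ∎

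### A.3 A family of designs

In all our examples, $D$ and $Z$ are independent and uniform, and $\Pi(d)=\Pi_\pm$ is constant on each side. Let $F^a(d)$ be the column vector of the $k$ densities of $(Y(a),W)$ given $U$ and $D=d$. Their $W$ marginals will not depend on $a$ or $d$. We draw the outcomes and $W$ independently of $Z$ given $(U,D)$. The observed conditional densities given $Z$ are then $\Pi_-F^0(d)$ for $d<0$ and $\Pi_+F^1(d)$ for $d\ge0$.

Let $f$ be the standard logistic density. For $0<\delta\le1$, let $(Sg)(y,w)=g(y-\delta,w)$. The logistic density satisfies $|f^{(p)}|\le C_pf$ and $f(y+x)\le\exp(|x|)f(y)$. Hence

$$
|(S-I)^pf|\le C\delta^pf,\qquad 1\le p\le k. \tag{7}
$$

In the constructions, constants depend on $k$ only.

For each *label* $v\in\{1,\dots,\ell\}$, define a law for $W$ by

$$
b_v(w)=\frac{1-\theta}{\ell}+\theta\,1\{w=v\},\qquad \theta=\frac1{10\ell}.
$$

These laws are linearly independent, and $\ell b_v(w)\in[0.9,1.1]$. Define also

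$$
\Gamma=\tfrac12I_k+\tfrac1{2k}\mathbf 1\mathbf 1^\top,\qquad \Gamma^{-1}=2I_k-\tfrac1k\mathbf 1\mathbf 1^\top .
$$

The matrix $\Gamma$ is positive and stochastic, and its singular values are at least $1/2$.

Call a vector $O$ of $k$ probability densities *central* if $\ell O_u(y,w)/f(y)\in[3/4,5/4]$ everywhere. In that case $\Gamma^{-1}O$ is also a vector of probability densities, with the same ratio in $[1/4,7/4]$. If each $O_u$ has $W$ marginal equal to some $b_v$ and every label occurs, the matrix $Q$ of $\Gamma^{-1}O$ has $\sigma_\ell(Q)\ge\theta$.

The designs built from central vectors below use every label and have positive stochastic $\Pi_\pm$ with $\sigma_j(\Pi_\pm)\ge1/C$. Their densities and first two $d$-derivatives are bounded by $Cf$. They therefore satisfy Assumptions 1–3 for $L\ge L_0(k)$.

**Lemma A.2 (Embedding).** Take two such designs with dimensions $(j',k',\ell')$, one with $Y(1)=Y(0)$ and one with $Y(1)=Y(0)+\delta$. Suppose that

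$$
k\ge k',\qquad j\le j'+k-k',\qquad \ell'\le\ell\le\ell'+k-k'.
$$

Then $\mathcal P^{[0,1]}_{\rm rank}$, with dimensions $(j,k,\ell)$ and $L\ge L_0(k)$, contains two designs with $\tau_0=0$ and $\tau_0\ge\delta/C$. For each $d$, the largest $\chi^2$ divergence over $z$ between their observed conditional laws is at most that of the original pair.

**Proof.** Transform both potential outcomes by $\Lambda(y)=1/\{2+2\exp(-y)\}$, which maps $\mathbb R$ onto $(0,1/2)$. Add $k-k'$ types with $Y(0)=Y(1)$ uniform on $(1/2,1)$. Give them deterministic values of $W$ that cover all $\ell-\ell'$ new labels.

Replace $\Pi_\pm$ by $\Xi\operatorname{diag}(\Pi_\pm,I_{k-k'})$, where $\Xi$ consists of the first $j$ rows of the matrix $\Gamma$ of order $j'+k-k'$. The new matrices are positive and stochastic. Assumptions 2 and 3 hold with constants depending on $k$.

In the second design, $T(y)=\Lambda(\Lambda^{-1}(y)+\delta)$ on $(0,1/2)$ and $T(y)=y$ elsewhere. The old types have total probability at least $1/(2k)$, and their untransformed outcome densities are at least $f/4$. Hence $\tau_0\ge\delta/C$. The last claim follows from joint convexity of the $\chi^2$ divergence. ∎

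### A.4 Main result

**Proof of Theorem 1.**

*Step 1: sufficiency.* Take two laws with the same observables. For (a), apply Lemma 1(i) to one law and Lemma 1(ii), with $\epsilon=0$, to the other.

For (b), the pair $(T,B_0)$ of one law gives $\epsilon=0$ in Lemma 2 for the other. The two laws therefore share $H$, and $\pi^\top H$ is the distribution function of $Y(0)$ just above the cutoff.

For (c), let $\mu_\pm$ have entries $\mathbb E_\pm[Y\mid Z=z]$. Since $P_+P_-^{-1}=\Pi_+\Pi_-^{-1}$, the familiar proximal formula holds:

$$
\tau_0=\pi^\top(\mu_+-P_+P_-^{-1}\mu_-). \tag{8}
$$

*Step 2: necessity in (a).* Suppose $2j+\ell\le2k$ and put $q=k-j$. Then $q\ge1$ and $\ell\le\min(2q,k)$. For $1\le u\le k$, define

$$
O_u=\begin{cases}f\,b_{\min(u,\ell)},&u\le2q,\\ SO_{u-q},&u>2q,\end{cases}
\qquad
O'_u=\begin{cases}O_u,&u\le q,\\ S^{-1}O_u,&u>q.\end{cases}
$$

Both vectors use every label, and both are central for small $\delta$. Build two designs, in each of which row $z$ of $\Pi_+$ is row $z+q$ of $\Gamma$.

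- Design 0 has $Y(1)=Y(0)$ and $F^0=\Gamma^{-1}O$. Row $z$ of $\Pi_-$ is row $z$ of $\Gamma$.
- Design 1 has $Y(1)=Y(0)+\delta$ and $F^0=\Gamma^{-1}O'$. Row $z$ of $\Pi_-$ is row $z$ of $\Gamma$ if $z\le q$, and row $z+q$ otherwise.

Above the cutoff, group $z$ has density $O_{z+q}=SO'_{z+q}$ in both designs. Below it, the density is $O_z$ in both, because $O'_{z+q}=O_z$ for $z>q$. The observed laws coincide, while the effects are $0$ and $\delta$.

*Step 3: necessity in (b).* If $j<k$, apply Lemma A.2 to the pair from Step 2 with $(j',k',\ell')=(1,2,\min(\ell,2))$.

*Step 4: necessity in (c).* By Step 3, only the case $\ell<j=k$ remains. Let $O_u=fb_{\min(u,\ell)}$ for $u<k$ and $O_k=SO_1$, with $\delta$ small. Let $K$ be the identity matrix with its first row replaced by $(\tfrac12,0,\dots,0,\tfrac12)$. Then $KO$ and $O$ are central and have the same $W$ marginals.

Give both designs $\Pi_-=\Gamma$ and $F^0=\Gamma^{-1}O$. The first has $\Pi_+=K\Gamma$ and $F^1=F^0$. The second has $\Pi_+=\Gamma$ and $F^1=\Gamma^{-1}KO$. Both produce $O$ below the cutoff and $KO$ above it. Their effects are $0$ and $\delta/(2k)$. ∎

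## B Upper bound proof

**Lemma B.1 (First step).** Let $\Delta$ be the largest estimation error, in norm, among the first-step estimates used by any of our estimators. Take suprema over $t\in[-1,1]$ for $\hat M_+(t)$ and over $y$ for $\hat G_\pm(y)$. Then $\mathbb E\Delta^2\le C_1\epsilon_n^2$ for a constant $C_1=C_1(k,L)$.

**Proof.** By Assumptions 1 and 3, each regression function has a bounded second derivative and each response has bounded conditional variance. Condition on all $(D_i,Z_i)$. Consider a window with $n_0$ observations and local linear weights $\omega_i$.

The weights satisfy $\sum\omega_i=1$ and $\sum\omega_iD_i=0$. The squared bias is thus at most $Ch^4n_0\sum\omega_i^2$, and the variance is at most $C\sum\omega_i^2$.

The same bounds hold with the suprema inside the expectation. For $t$, expand $(Y-t)^p$ binomially. For $y$, the bias bound is uniform. Symmetrizing, ordering the $Y_i$, and applying Doob's inequality bounds the expected squared supremum of the centered term by $16\sum\omega_i^2$.

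By Chernoff's bound, outside an event of probability $C\exp(-nh/C)$, we have $n_0\le Cnh$ and each outer third of the window holds at least $nh/C$ observations. The Gram matrix of $(1,D_i/h)$ then has smallest eigenvalue at least $nh/C$, so $\sum\omega_i^2\le C/(nh)$. For $n\ge C$ the rule that returns zero is not triggered, and the conditional mean squared error is at most $C\{h^4+(nh)^{-1}\}\le C\epsilon_n^2$.

In every case, that rule bounds the conditional mean squared error by $C(1+nh^4)$. This handles the exceptional event and the finitely many small $n$. ∎

**Proof of Theorem 2.**

(a) Let $\xi=1+\Delta/\epsilon_n$, so that $\mathbb E\xi^2\le C$. By Lemma 1(i), the minimum of (2) is at most $C\epsilon_n\xi$. Hence $\|\hat B\|\le C\xi$, and

$$
\|\hat RM_+(\hat\tau_{\rm shift})-\hat BM_-\|\le C\epsilon_n\xi+(1+\|\hat B\|)\Delta\le C\epsilon_n\xi^2 .
$$

Lemma 1(ii) bounds $|\hat\tau_{\rm shift}-\tau_0|$ by both $C\epsilon_n^{1/r}\xi^{(r+1)/r}$ and $C\varsigma^{1-r}\epsilon_n\xi^2$. Take expectations, using $(r+1)/r\le2$.

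(b) Suppose $\Delta\le1$. The sample and population versions of (1) differ by at most $C\Delta$, uniformly in $(T',B)$. The population version vanishes at $(T,B_0)$, so it is at most $C\Delta$ at $(\hat T,\hat B)$. Lemma 2 and the triangle inequality give

$$
\sup_y\|\hat B\hat G_-(y)-H(y)\|\le C\Delta^{1/(k-\ell+1)}.
$$

Since $\tau_0=\pi^\top\int_0^1(H-G_+)\,dy$, the same bound holds for $|\hat\tau_{\rm rank}-\tau_0|$. By truncation it also holds when $\Delta>1$. Jensen's inequality and Lemma B.1 finish the argument.

(c) Insert the first-step estimates in (8) and truncate to $[-2L,2L]$, returning zero if $\hat P_-$ is singular. Since $\sigma_k(P_-)\ge L^{-2}$, the error is at most $C\Delta$ when $\Delta\le L^{-2}/2$. Otherwise truncation gives the same bound. ∎

**Proof of Corollary 1.** Let $c_n=\epsilon_n\sqrt{C_1/\alpha}$. Retain each $t\in[-1,1]$ for which some comparison with $\|B\|\le\bar L$ satisfies

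$$
\|R\hat M_+(t)-B\hat M_-\|\le(1+\bar L)c_n .
$$

By Lemma 1(i), $\tau_0$ is retained when $\Delta\le c_n$. This event has probability at least $1-\alpha$ by Markov's inequality. Every retained $t$ has population residual at most $(1+\bar L)(c_n+\Delta)$. Lemma 1(ii) and Lemma B.1 then bound the expected diameter. ∎

## C Lower bound proof

**Proof of Theorem 3.** We use the notation of Appendix A.3. Steps 1–4 prove (a).

*Step 1: grouping the types.* Put $q=k-j$, so that $k=2q+s$ and $\ell=2q+e$. Call the indices $q+1,\dots,j$ *middle*, and the other $2q$ indices *outer*. Since $er\le s$, the $s$ middle indices can be split into $e$ groups, each of size at least $r$. Give each group and each outer index its own label. This uses exactly $\ell$ labels.

For a small constant $c=c(k)>0$, define the operator $J=I+(S-I)/c$. An outer index with label $v$ receives $O_u=fb_v$. A group of size $p$ with label $v$ receives the densities

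$$
fb_v,\quad (Jf)b_v,\quad\dots,\quad (J^{p-1}f)b_v .
$$

Each integrates to one. For fixed $c$, (7) shows that $J^if/f\to1$ uniformly as $\delta\to0$. Hence $O$ is central for small $\delta$.

*Step 2: imitating a shift by sorting.* We have $S=(1-c)I+cJ$. Expanding $(J-I)^p$ gives

$$
J^p=\sum_{i<p}\beta_iJ^i+c^{-p}(S-I)^p,\qquad \beta_i=(-1)^{p-i+1}\binom pi,\qquad \sum_{i<p}\beta_i=1 .
$$

For every middle index $u$, it follows that

$$
SO_u=(KO)_u+\rho_u. \tag{9}
$$

Here $K$ is block diagonal over the groups and is the identity on outer indices. It does not depend on $\delta$, and it satisfies $K\mathbf 1=\mathbf 1$ and $\|K-I\|\le Cc$. The remainder $\rho_u$ equals $c^{1-p}\{(S-I)^pf\}b_v$ at the last index of a group. It is zero at all other indices, including the outer ones.

Fix $c$ so small that $K\Gamma$ is positive and $\|K-I\|\le1/2$. Since every group has $p\ge r$, (7) gives

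$$
|\rho_u(y,w)|\le C\delta^rf(y),\qquad \int\rho_u(y,w)\,dy=0. \tag{10}
$$

*Step 3: two designs.* Let $E_-$ select coordinates $1,\dots,j$, and let $E_+$ select coordinates $q+1,\dots,k$. Put $\tilde O_u=O_u$ for $u\le j$ and $\tilde O_u=SO_u$ for $u>j$. By (9),

$$
E_-\tilde O=E_-O,\qquad E_+(K\tilde O+\rho)=E_+SO. \tag{11}
$$

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Take $h=n^{-1/5}$ and $\delta=\delta_0h^{2/r}$, where $\delta_0=\delta_0(k)$ is small.

- Design 1 has $Y(1)=Y(0)+\delta$, $\ F^0=\Gamma^{-1}O$, and $\Pi_\pm=E_\pm\Gamma$.
- Design 0 has $Y(1)=Y(0)$, $\ \Pi_-=E_-\Gamma$, $\ \Pi_+=E_+K\Gamma$, and

$$
F^0(d)=\Gamma^{-1}\{\tilde O+\psi(d/h)K^{-1}\rho\}.
$$

By (10), the vector in braces is central for small $\delta_0$, and its $W$ marginals do not depend on $d$. Its first two $d$-derivatives are bounded by $C\delta^rh^{-2}f\le Cf$. All four mixing matrices are positive and stochastic, with $\sigma_j\ge1/4$. Both designs therefore belong to $\mathcal P_{\rm shift}$ for $L\ge L_0(k)$.

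*Step 4: the two-point bound.* By (11), the observed conditional densities agree for $d<0$. For $d\ge0$ they differ by $\{1-\psi(d/h)\}E_+\rho$, which vanishes for $d\ge h$. The densities in Design 0 are at least $f/(4\ell)$.

The conditional $\chi^2$ divergence is thus at most $C\delta^{2r}1\{0\le d\le h\}$. The law of $(D,Z)$ is the same in both designs, so the divergence for one observation is at most

$$
Ch\delta^{2r}\le C\delta_0^2/n .
$$

For $n$ observations it is at most $\exp(C\delta_0^2)-1$. Choose $\delta_0$ so that the total variation distance between the two samples is at most $1/2$. Then every estimator satisfies

$$
\mathbb E_0|\hat\tau|+\mathbb E_1|\hat\tau-\delta|\ge\delta/2 .
$$

Since $\delta=\delta_0n^{-2/(5r)}$, this proves (a).

*Step 5: the other models.* For (b), let $p=k-\ell+1$ and take the pair from Step 3 with $(j',k',\ell')=(p,p,1)$. These dimensions have $r=p$. Lemma A.2 embeds the pair in $\mathcal P^{[0,1]}_{\rm rank}$ with dimensions $(k,k,\ell)$. The divergence bound is preserved, and the effects differ by at least $n^{-2/(5p)}/C$. The argument of Step 4 proves (b).

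For (c), $j=\ell=k$ gives $r=1$. The bound then follows from (a) and $\mathcal P_{\rm shift}\subset\mathcal P$. ∎
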